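# LOCAL FUNCTIONAL HYPOTHESIS TESTING UNDER VARYING SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

*A signal observed in white noise of level $\varepsilon$ is to be detected on a window of length $\Delta$. When its smoothness is an unknown constant, adaptation is known to cost a log-log factor. We find the exact order of the cost when the smoothness is an unknown $\nu$-Hölder function of time. Put $L=\log_2(1/\varepsilon)$. Under separation in average power, the log-log price survives if and only if $\Delta=O(L^{-1/\nu}\log L)$. On the unit interval it is replaced by a power of $L$, with an elbow at $\nu=2$. If the power at each point is measured against the detection threshold for the smoothness at that point, the price is $L$, $L/\log L$ or $L^{1/\nu}$ according as $\nu<1$, $\nu=1$ or $\nu>1$.*

*Key words: adaptive testing, Besov spaces of variable smoothness, curve detection, local signal detection, minimax hypothesis testing, wavelets.*

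*2020 Mathematics Subject Classification: primary 62G10, secondary 62G20.*

## 1. Introduction

Suppose that a signal $f$ is observed in white noise,

$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$

and that we must decide whether it vanishes on a window $\Omega_\Delta\subseteq[0,1]$ of length $\Delta$. The strength of the signal is measured by its average power $\gamma(f)=\Delta^{-1}\int_{\Omega_\Delta}f^2$.

For $\Delta=1$ the minimax theory goes back to Ingster [13]; see Lepski & Spokoiny [18] for Besov alternatives and Ingster & Suslina [14] for a general account. Spokoiny [20, 21] showed that not knowing the smoothness $s$ multiplies the rate by a power of $\log L$, where $L=\log_2(1/\varepsilon)$. Abramovich & Heller [1] carried the theory over to shrinking windows, and their adaptive test again loses a log-log factor.

In [1] the number $s$ is the *local* smoothness of the signal on the window. It may thus differ from one window to another, yet it is constant inside each. This raises a question. If the smoothness changes with time, how short must a window be for the log-log price to be correct, and what is the price on longer windows?

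Spaces of variable smoothness are well developed (Almeida & Hästö [3]), and adaptation to a smoothness function has been studied in estimation (Ročková & Rousseau [19]). We know of no corresponding result in testing. The spatially inhomogeneous alternatives of [18, 21] are Besov balls with $p<2$, which still have a single index $s$.

We answer the question for smoothness profiles $s(\cdot)$ of any Hölder regularity $\nu>0$ and for all $1\le p\le\infty$. The quantity $\log L$ in the adaptive rate must be replaced by

$$\log L\cdot\Big(1+\frac{\Delta L^{1/\nu}}{\log L}\Big)^{\max\{1/2,\ \nu/(\nu+2)\}}.$$

We also solve a second problem, in which the test must match the local detection threshold everywhere on $[0,1]$.

Both problems reduce to detecting a curve in a Gaussian array indexed by time and resolution level. This links adaptive testing to the path detection problem of Arias-Castro *et al.* [5] and Chatterjee & Zeitouni [8]. They showed that a directed path with constant mean $\mu$ in a $T\times T$ array is detectable for $\mu\gg(\log T)^{-1/2}$ and undetectable for $\mu\ll(\log T)^{-1}(\log\log T)^{-1/2}$. For Lipschitz profiles our second problem leads to the version in which the nonnegative means may vary along the path and only their average is prescribed. For that version we obtain matching bounds of order $(\log T)^{-1/2}$.

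Section 2 states the results and introduces the tests, Section 3 discusses their scope, and the Appendix contains the proofs.

## 2. Testing under Varying Smoothness

**2.1. The testing problem.** Let $\Omega_\Delta=[t_0,t_0+\Delta]$. All limits are taken as $\varepsilon\to0$. The length $\Delta$ may depend on $\varepsilon$, subject to $\log(1/\Delta)=o(L)$.

Fix a compactly supported orthonormal wavelet basis of the unit interval (Cohen *et al.* [9]) and transplant it to $\Omega_\Delta$. Level $j$ contains $2^j$ wavelets $\psi_I$, $I=(j,k)$, each supported within distance $O(\Delta2^{-j})$ of $t_I=t_0+\Delta k2^{-j}$. Put $w_I=\int f\psi_I$ and $Y_I=\int\psi_I\,dY$. For $1\le p\le\infty$ write

$$p'=\min(p,2),\qquad \sigma=s+\tfrac12-\tfrac1p,\qquad s'=s+\tfrac12-\tfrac1{p'},\qquad s''=s+\tfrac14-\tfrac1{2p'}.$$

Given a profile $s(\cdot)$, define

$$B^{s(\cdot)}_p(M)=\Big\{f:\ \big\|\big((2^j/\Delta)^{\sigma(t_I)}w_I\big)_I\big\|_{\ell_p}\le M\Big\}.\tag{2}$$

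For constant $s$ and sufficiently regular wavelets, this is a ball of the seminorm of $B^s_{p,p}(\Omega_\Delta)$.

For $\nu>0$ let $b=\lceil\nu\rceil-1$, and put

$$[u]_\nu=\sup_{t\ne t'}\frac{|u^{(b)}(t)-u^{(b)}(t')|}{|t-t'|^{\nu-b}},\qquad \|u\|_{C^\nu}=[u]_\nu+\sum_{i=0}^b\|u^{(i)}\|_\infty .$$

Fix $M,H>0$ and $\max(0,1/p-1/2)<s_{\min}<s_{\max}$. The admissible profiles form the class

$$\mathcal S_\nu=\big\{s:[0,1]\to[s_{\min},s_{\max}]:\ [s]_\nu\le H\big\}.$$

The null hypothesis is $H_0: f=0$ on $\Omega_\Delta$. Nothing is assumed about $f$ outside the window, so only the data on $\Omega_\Delta$ are relevant.

**2.2. Rates for a known profile.** For $\kappa\ge1$ let $R$ and $N$ solve

$$N=\int_{\Omega_\Delta}R^{1/\sigma(t)}dt,\qquad \varepsilon R\,N^{1/p}(\kappa/N)^{1/(2p')}=1,\tag{3}$$

and put

$$\gamma_s(\varepsilon,\Delta;\kappa)=\varepsilon^2\Delta^{-1}\sqrt{\kappa N}.$$

In the first equation of (3), $d\log R/d\log N=\bar\sigma$ for some $\bar s\in[s_{\min},s_{\max}]$. Since $\bar\sigma+1/p-1/(2p')=\bar s''+1/4>0$, the solution exists and is unique. Differentiation also gives

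$$\frac{d\log\gamma_s}{d\log\kappa}=\frac{2\bar s'}{4\bar s''+1},\tag{4}$$

which lies between two positive constants. For a constant profile,

$$\gamma_s(\varepsilon,\Delta;\kappa)=\varepsilon^{8s''/(4s''+1)}\,\Delta^{-(2s+\min(1,2/p))/(4s''+1)}\,\kappa^{2s'/(4s''+1)}.\tag{5}$$

For $\Delta=1$ this is the minimax rate of [18] when $\kappa=1$, and the adaptive rate of [20] when $\kappa=\log L$.

We consider two ways of separating $f\in B^{s(\cdot)}_p(M)$ from zero:

$$\text{(A)}\quad\gamma(f)\ge c\,\gamma_s(\varepsilon,\Delta;\kappa);\qquad\qquad \text{(B)}\quad\Delta=1,\quad\int_0^1\frac{f^2(t)}{\gamma_{s(t)}(\varepsilon,1;\kappa)}\,dt\ge c.$$

In (B), $\gamma_{s(t)}$ is given by (5) with the number $s(t)$ in place of $s$. Condition (A) uses one threshold, which is governed by the roughest part of the window. Condition (B) also asks for the detection of much weaker signals where the profile is high. For constant profiles and $\Delta=1$ the two conditions coincide.

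For either separation, let $\mathcal F(\mathcal S,c,\kappa)$ be the union of these alternatives over $s\in\mathcal S$. Define

$$\mathcal R_\varepsilon(\mathcal S,c,\kappa)=\inf_\phi\Big\{P_0(\phi=1)+\sup_{f\in\mathcal F(\mathcal S,c,\kappa)}P_f(\phi=0)\Big\},$$

where the tests $\phi$ may be randomized.

**Definition 2.1.** A sequence $\kappa=\kappa_\varepsilon$ is the *price of adaptation* to $\mathcal S$ if

(i) $\lim_{c\to0}\liminf_{\varepsilon\to0}\mathcal R_\varepsilon(\mathcal S,c,\kappa)=1$;

(ii) $\lim_{c\to\infty}\limsup_{\varepsilon\to0}\mathcal R_\varepsilon(\mathcal S,c,\kappa)=0$.

By (4), the price is determined up to a bounded factor. The next statement confirms that $\kappa=1$ gives the minimax rates for a known profile.

**Proposition 2.1.** *For every $s\in\mathcal S_\nu$, under either* (A) *or* (B), *the price for $\{s\}$ is $\kappa=1$.*

**Remark 2.1.** For $p\le2$, formula (5) agrees with [1]. For $p>2$, that paper has $2s+1$ in place of $2s+2/p$. It takes the radius after rescaling to be $M\Delta^{s'}$, whereas for the ball (2) it is $M\Delta^\sigma$.

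**2.3. The price of adaptation.** Put

$$\Lambda=\log L,\qquad K=\Delta L^{1/\nu},\qquad\tau=\min(1,2/\nu).$$

**Theorem 2.1.** *Under* (A), *the price of adaptation to $\mathcal S_\nu$ is*

$$\kappa=\Lambda\,(1+K/\Lambda)^{1/(1+\tau)}.$$

*In particular, it is of order $\log\log(1/\varepsilon)$ if and only if $\Delta=O(L^{-1/\nu}\log L)$. For $\Delta=1$,*

$$\kappa\asymp\begin{cases}L^{1/(2\nu)}(\log L)^{1/2},&\nu\le2,\\ (L\log^2L)^{1/(\nu+2)},&\nu\ge2.\end{cases}$$

**Theorem 2.2.** *Under* (B), *the price of adaptation to $\mathcal S_\nu$ is*

$$\kappa=\begin{cases}L,&\nu<1,\\ L/\log L,&\nu=1,\\ L^{1/\nu},&\nu>1.\end{cases}$$

In both theorems the proofs show that the risk tends to zero for a fixed, sufficiently large $c$.

**2.4. Adaptive tests.** All our tests are functions of one array. Let $j_0=\lfloor c_0L\rfloor$ and $j_1=\lceil C_0L\rceil$, with $c_0$ small and $C_0$ large. Start the basis at level $j_0$, and count its $2^{j_0}$ scaling functions, with their natural locations, as level $j_0-1$.

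Cut $\Omega_\Delta$ into $P$ equal *cells*, where $P\asymp L^{C_1}$ is a power of two and $C_1=C_1(\nu)$ is large. At level $j$ each cell contains $D_j\asymp2^j/P$ locations $t_I$.

Fix an integer $r\ge1+1/\sigma_{\min}$ and let $\Psi=\mathrm{He}_2+\mathrm{He}_{2r}$, where $\mathrm{He}_k$ are the monic Hermite polynomials. As in Lepski *et al.* [17], we use that $E\,\mathrm{He}_k(\theta+\xi)=\theta^k$ for $\xi\sim N(0,1)$. For $j_0-1\le j\le j_1$ and $1\le l\le P$, define

$$\tilde Z_{jl}=\frac{\sum\Psi(Y_I/\varepsilon)}{\sqrt{(2+(2r)!)D_j}},\qquad Z_{jl}=\frac{\tilde Z_{jl}+\zeta_{jl}}{\sqrt2}.$$

The sum runs over level $j$ and cell $l$, and the $\zeta_{jl}$ are auxiliary independent $N(0,1)$ variables.

The array $Z$ is nearly Gaussian, and a signal raises its mean along a curve determined by the profile. For Theorem 2.1 we combine row sums, thresholded block sums and a scan over short polynomial arcs. For Theorem 2.2 we use the total sum if $\nu<1$, a scan over curves if $\nu>1$, and polynomials of slowly growing degree if $\nu=1$. The exact statistics and thresholds are given in Sections 4.2 and 4.3.

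The following heuristic explains Theorem 2.1. A profile can be near its minimum on a fraction $\eta$ of the window, in up to about $K\eta^\tau$ separate pieces. Searching for the pieces costs about $K\eta^\tau$, while pooling the whole window costs $\Lambda/\eta$. The least favourable $\eta$ makes the two costs equal.

## 3. Concluding Remarks and Discussion

The log-log price reflects a search among $L$ resolution levels. Once the smoothness varies, the search is among curves of levels. On a window of fixed length, no finite Hölder regularity of the profile restores the log-log price. Localization as in [1] does restore it, and a window whose length is a suitable negative power of $L$ is already short enough. Neither price depends on $p$.

The lower bound for $\nu=1$ in Theorem 2.2 switches the signal off on part of the curve. Our alternatives allow this, but those of [5, 8] do not. We therefore make no claim about their constant-mean problem.

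We have determined orders and not sharp constants. The tests use the value of $\nu$, and we have not treated windows whose length is a power of $\varepsilon$.

## 4. Appendix

Constants $C,C_i,c_i$ do not depend on $\varepsilon$, $\Delta$, $s$, $f$ or the separation constant $c$. Throughout, $\varepsilon$ is small and $1\le\kappa\le L^C$.

### 4.1. Reduction to curve detection and proof of Proposition 2.1

We use the rescaled time $x=(t-t_0)/\Delta\in[0,1]$ and denote the centres of the cells by $x_l$. To each profile attach a *cut-off curve* $g(x)$ and a function $n(x)$:

- under (A), $2^g=\Delta R^{1/\sigma}$ and $n\equiv N$;
- under (B), $n(x)=2^{g(x)}$ is the value of $N$ for the constant profile equal to $s(x)$.

In both cases

$$\varepsilon(2^g/\Delta)^\sigma=n^{-1/p}(n/\kappa)^{1/(2p')}.\tag{6}$$

The function $\pi=2^g/n$ is a probability density. It equals $2^g/\int2^g$ under (A) and $1$ under (B). Both separation conditions read

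$$\int_{\Omega_\Delta}f^2n^{-1/2}\,dt\ge c\,\varepsilon^2\sqrt\kappa .$$

The derivatives of order at most $b$ are uniformly bounded on $\mathcal S_\nu$, and (3) gives $\log R\asymp L$. Hence $g\asymp L$ and

$$\|g\|_{C^\nu}\le CL,\qquad[g]_\nu\le CK^\nu.\tag{7}$$

We choose the constants of Section 2.4 so that $2j_0\le g\le j_1$, so that $g$ oscillates by $o(1)$ on each cell, and so that $|w_I|\le\varepsilon$ on the ball (2) for $j>j_1$.

Put $\theta_I=w_I/\varepsilon$. In sums over $I$, functions of time are evaluated at the location of $I$. Then

$$\varepsilon^{-2}\int_{\Omega_\Delta}f^2n^{-1/2}dt\asymp\sum_In^{-1/2}\theta_I^2.\tag{8}$$

Indeed, $n$ changes by a bounded factor between adjacent cells, and the supports of the basis functions are much shorter than a cell. The energy of $f$ on a cell is at most the sum of $w_I^2$ over that cell and its neighbours. Conversely, by Bessel's inequality, the sum over one cell is at most the energy on that cell and its neighbours.

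With $i=j-g$, equation (6) shows that the entries of the sequence in (2) have absolute values

$$z_I=2^{i\sigma}n^{-1/p}(n/\kappa)^{1/(2p')}|\theta_I|.\tag{9}$$

Finally, let $u_I=\theta_I^2+\theta_I^{2r}$ and $m=EZ$. Thus $m_{jl}\asymp D_j^{-1/2}\sum u_I\ge0$.

**Lemma 4.1.** *Uniformly over signals with $\max m_{jl}\le L^2$, the total variation distance between the law of $Z$ and $N(m,\mathrm{Id})$ tends to zero. Uniformly over the other signals, $P(\max Z_{jl}>L)\to1$.*

*Proof.* Let $\tilde Z^0$ be computed from the noise alone. The identity $\mathrm{He}_k(\theta+\xi)=\sum_i\binom ki\theta^{k-i}\mathrm{He}_i(\xi)$ gives

$$\operatorname{Var}\{\Psi(\theta_I+\xi)-\Psi(\xi)\}\le C(\theta_I^2+\theta_I^{4r-2})\le C(u_I+u_I^{2-1/r}).$$

Therefore $\operatorname{Var}(\tilde Z_{jl}-\tilde Z^0_{jl})\le CD_j^{-1/(2r)}(1+m_{jl}^2)$. The second assertion follows from Chebyshev's inequality.

A standardized sum of $D$ i.i.d. variables with a finite third moment is within $O(D^{-1/2})$ of $N(0,1)$ in the $L_1$-Wasserstein distance (Esseen [11]). The array has $O(LP)$ entries, while $D_j$ is exponentially large in $L$. So in the first case there is a coupling with a standard Gaussian array $\xi$ such that $E\|\tilde Z-E\tilde Z-\xi\|\to0$. Adding $\zeta$ gives the claim, because the total variation distance between $N(a,\mathrm{Id})$ and $N(a',\mathrm{Id})$ is at most $\|a-a'\|$. $\square$

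We always reject when $\max Z_{jl}>L$. In the upper bounds we may therefore assume that $Z=m+\xi$ exactly. We pad the array with rows of pure noise, so that its rows cover $|j|\le CL$ for a large $C$. Put

$$S(g)=\sum_{l=1}^P\big(\pi(x_l)/P\big)^{1/2}\,m_{\lfloor g(x_l)\rfloor,\,l},$$

where $\pi=2^g/\int2^g$ under (A) and $\pi=1$ under (B).

**Lemma 4.2.** *If $f$ belongs to the alternative for a profile with cut-off curve $g$, and $c$ is large, then*

$$\sum_{j,l}\big(\pi(x_l)/P\big)^{1/2}2^{-|j-g(x_l)|/2}m_{jl}\ge c\sqrt\kappa/C.\tag{10}$$

*Consequently, $S(g+i_0)\ge c\sqrt\kappa/C$ for some integer $i_0=O(L)$.*

*Proof.* Consider the coefficients with $i=j-g>0$. For $p\ge2$, (9) gives

$$n^{-1/2}\theta_I^2=\sqrt\kappa\,z_I^2\,2^{-2is}(2^{-j}\pi)^{1-2/p}.$$

By Hölder's inequality and $\int\pi=1$, these terms sum to at most $C\sqrt\kappa$.

For $p<2$, comparing $|\theta_I|$ with $2^{i/(r-1)}$ yields

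$$\theta_I^2\le2^{ip\sigma}|\theta_I|^p+4^{-i}\theta_I^{2r}\mathbf 1\{|\theta_I|>1\}.$$

By (9), the first term multiplied by $n^{-1/2}$ equals $\sqrt\kappa\,z_I^p$. The second term vanishes for $j>j_1$.

In both cases (8) now gives

$$\sum_{I:\,j\le j_1}n^{-1/2}4^{-\max(i,0)}u_I\ge(c/C-C)\sqrt\kappa .$$

Since $D_j/n\asymp2^i\pi/P$, this implies (10). The last assertion follows from the summability of $2^{-|i|/2}$. $\square$

A shift by $i_0$ preserves (7) and $\pi$. For the upper bounds it is thus enough to detect all $m\ge0$ such that

$$S(g)\ge A\sqrt\kappa\quad\text{for some }g\text{ satisfying (7)},\tag{11}$$

where the constant $A$ is as large as we wish.

The lower bounds use Ingster's second moment method [14]. Call $(s,\mathcal E,\ell)$ a *configuration* if $s\in\mathcal S$, the set $\mathcal E$ is a union of cells with $\int_{\mathcal E}\pi\ge c_1$, and $\ell$ is an integer-valued function, constant on cells, with $|\ell-g|\le C$ on $\mathcal E$. A star denotes an independent copy.

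**Lemma 4.3.** *For a random configuration put*

$$O=\int_{\mathcal E\cap\mathcal E^*}\mathbf 1\{\ell=\ell^*\}\sqrt{\pi\pi^*}\,dx.$$

*If $\lim_{a\to0}\limsup_{\varepsilon\to0}Ee^{a\kappa O}=1$, then condition* (i) *of Definition 2.1 holds.*

*Proof.* Given the configuration, call $I$ active if it is located in $\mathcal E$ and has level $\ell$ there. Then $\sum_{\rm active}1/n\asymp1$. Put $y_I=a\sqrt{\kappa/n}=o(1)$ and draw the active coefficients independently. For $p\ge2$ let $\theta_I=\pm\sqrt{y_I}$ with equal probabilities. For $p<2$ let $\theta_I=\pm1$ with probability $y_I/2$ each, and $\theta_I=0$ otherwise. All other coefficients are zero.

By (9), $\|z\|_{\ell_p}\le C\sqrt a$ for $p\ge2$, and $E\|z\|_{\ell_p}^p\le Ca$ for $p<2$. The right side of (8) has conditional mean of order $a\sqrt\kappa$, and its conditional variance is at most $\max n^{-1/2}$ times that mean. Hence, for small $a$, the signal belongs to $\mathcal F(\mathcal S,a/C,\kappa)$ with probability at least $1-Ca-o(1)$.

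The second moment of the likelihood ratio under $H_0$ is $E\exp\langle\theta,\theta^*\rangle$. An index active in both configurations contributes the factor $\cosh\sqrt{y_Iy_I^*}$ or $1+y_Iy_I^*(\cosh1-1)$. Both are at most $e^{y_Iy_I^*}$, and $\sum y_Iy_I^*\le Ca^2\kappa O$. The risk is therefore at least

$$1-Ca-o(1)-\tfrac12\big(Ee^{Ca^2\kappa O}-1\big)^{1/2}.\qquad\square$$

**Lemma 4.4.** *There are $c_2>0$ and a set $\mathcal J$ of at least $c_2L$ consecutive integers with the following property. If $j\in\mathcal J$ and $\|G\|_{C^\nu}\le c_2L$ in the original time $t\in[0,1]$, then $j+G$ is the cut-off curve of a profile in $\mathcal S_\nu$.*

*Proof.* A curve determines $n$, and (6) then determines $\sigma$. For $G=0$ the resulting profile is constant, with $s''+1/4=(L+o(L))/(j+o(L))$. Let $\mathcal J$ consist of those $j$ for which it lies in the middle third of $[s_{\min},s_{\max}]$.

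Taking logarithms in (6) writes $\sigma$ as a ratio whose numerator and denominator are of order $L$. Adding $G$ changes each of them by $O(c_2L)$ in $C^\nu$. It therefore changes the profile by $O(c_2)$ in $C^\nu$, which is admissible for small $c_2$. $\square$

*Proof of Proposition 2.1.* For known $g$, replace $m$ by $Z$ on the left side of (10). This statistic has bounded variance. Its mean is zero under $H_0$ and at least $c/C$ under the alternative, which gives (ii). For (i), apply Lemma 4.3 with $\mathcal E=[0,1]$ and $\ell=\lfloor g(x_l)\rfloor$ on cell $l$, so that $O=1$. $\square$

### 4.2. Proof of Theorem 2.1

The elbow at $\nu=2$ comes from the following count.

**Lemma 4.5.** *Let $[g]_\nu\le CK^\nu$ and $U=\{g>y\}$. The number of components of $U$ on which $g$ reaches $y+1$ is at most $C(1+K|U|^\tau)$.*

*Proof.* After discarding at most two components, we have $g=y$ at both ends of each. If $\nu>1$, then also $g'=0$ at the maximum on each. For $\nu\le2$, a component of length $h$ that reaches $y+1$ therefore satisfies $1\le CK^\nu h^\nu$, and the claim follows.

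For $\nu>2$, form consecutive groups of $b+1$ such components. On the interval spanned by a group, of length $d$ say, $g-y$ has at least $b+1$ zeros. By Rolle's theorem each derivative of order at most $b$ vanishes somewhere on it. Hence $|g''|\le CK^\nu d^{\nu-2}$ there. A component of the group, of length $h$, thus satisfies $1\le Ch^2K^\nu d^{\nu-2}$, that is,

$$1\le CKh^\tau d^{1-\tau}.$$

Sum over the groups and apply Hölder's inequality, using $\sum h\le|U|$ and $\sum d\le1$. $\square$

**Upper bound.** Replacing $K$ by $\max(K,\Lambda)$ preserves (7) and the order of $\kappa$. So assume $K\ge\Lambda$ and take

$$\eta=(\Lambda/K)^{1/(1+\tau)},\qquad\kappa=\Lambda/\eta=K\eta^\tau.\tag{12}$$

For a curve $g$ put $j_*=\lceil\log_2(\eta^{-1}\int2^g)\rceil$. This integer has $O(L)$ possible values. If $\lfloor g(x_l)\rfloor=j_*+i$, then $\pi(x_l)\asymp2^i/\eta$.

Let $i_1=\lceil(2/\tau)\log_2\kappa\rceil$. Split $S(g)=S_1+S_2+S_3$ according as $i\le0$, $1\le i\le i_1$ or $i>i_1$. Under (11) one of the parts is at least $A\sqrt\kappa/3$. We give a test for each part and reject when any of them does.

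*Low rows.* Summing a geometric series gives

$$S_1\le C\eta^{-1/2}\max_jP^{-1/2}\sum_lm_{jl}.$$

Reject if $\max_jP^{-1/2}\sum_lZ_{jl}>2\sqrt\Lambda$. There are $O(L)$ rows, so the Type I error tends to zero. Since $\kappa\eta=\Lambda$, this test detects $S_1\ge A\sqrt\kappa/3$.

*Middle rows.* Here we use thresholding, as in [20] and in sparse detection (Collier *et al.* [10]). Put $\eta_i=\eta2^{-i}$ and $k_i=\kappa2^{-\tau i/2}$, so that $k_{i_1}\ge1/2$. Cut row $j_*+i$ into dyadic blocks of length $\delta_i\in(\eta_i/(2k_i),\eta_i/k_i]$. These are unions of cells if $C_1$ is large. Let $Z_B$ be the standardized sum over a block $B$, and $m_B$ its mean.

Let $\mathcal A_i$ be the set of blocks of this row that meet $\{g\ge j_*+i\}$. Then

$$S_2\le C\sum_ik_i^{-1/2}\sum_{B\in\mathcal A_i}m_B.\tag{13}$$

On $U_i=\{g>j_*+i-1\}$ we have $\pi\ge2^{i-1}/\eta$, so $\sum_i|U_i|/\eta_i\le4$. Lemma 4.5 gives $|\mathcal A_i|\le|U_i|/\delta_i+C(1+\kappa2^{-\tau i})$. Consequently

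$$\sum_{i=1}^{i_1}|\mathcal A_i|/k_i\le C.\tag{14}$$

Put $\mu=\Lambda/\sqrt\kappa\le\sqrt\kappa$ and $\lambda_i=\mu k_i^{-1/2}+2\sqrt i$. With $\xi\sim N(0,1)$, define

$$\Sigma(j_*)=\sum_{i=1}^{i_1}k_i^{-1/2}\sum_B\big\{(Z_B-\lambda_i)_+-E(\xi-\lambda_i)_+\big\},$$

where $B$ runs over all blocks of row $j_*+i$. For $X=(\xi-\lambda)_+$ and $|y|\le\lambda$,

$$\log Ee^{y(X-EX)}\le\tfrac12y^2E\big(X^2e^{|y|X}\big)\le Cy^2e^{-\lambda^2/2}.$$

Row $j_*+i$ has at most $2k_i2^i/\eta$ blocks. Under $H_0$ it follows that

$$\log Ee^{\pm\mu\Sigma(j_*)}\le C\mu^2\eta^{-1}\sum_i2^ie^{-2i}\le C\Lambda .$$

Thus $P_0(|\Sigma(j_*)|>C_2\sqrt\kappa)\le L^{-2}$ for a large $C_2$. The same bound holds for the sum over any fixed subset of the blocks. Reject if $\Sigma(j_*)>C_2\sqrt\kappa$ for some $j_*$. The Type I error is $O(1/L)$.

Under the alternative, the blocks outside the sets $\mathcal A_i$ contribute at least $-C_2\sqrt\kappa$ with probability tending to one, because $m\ge0$. On the other blocks, bound the braces below by $Z_B-\lambda_i-1$. By (14), the resulting Gaussian term has bounded variance, and

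$$\sum_ik_i^{-1/2}|\mathcal A_i|(\lambda_i+1)\le C\mu+C\sum_i\sqrt{ik_i}\le C\sqrt\kappa.$$

By (13), $\Sigma(j_*)\ge S_2/C-C\sqrt\kappa$ with probability tending to one. So this test detects $S_2\ge A\sqrt\kappa/3$.

*High rows.* The set $\{g>j_*+i_1\}$ has measure at most $\eta2^{-i_1}\le K^{-1/\tau}\le1/K$. Partition $[0,1]$ into $\lceil K\rceil$ equal intervals. By Lemma 4.5, a bounded number of them cover $\{g\ge j_*+i_1+1\}$. By (7), on each of them $g$ is within $C$ of its Taylor polynomial of degree $b$ with coefficients rounded to integers. These integers are $O(L)$.

Classify the curves by $j_*$, the covering intervals and the rounded polynomials. There are at most $L^C$ classes. Two curves in one class differ by $O(1)$ on the intervals and have comparable densities $\pi$ there.

Write $S_3=\langle\omega^g,m\rangle$, and let $\omega$ be the coordinatewise supremum of $\omega^g$ over a class. Then $\|\omega\|\le C$ and $\langle\omega,m\rangle\ge S_3$. Reject if $\langle\omega,Z\rangle>C_3\sqrt\Lambda$ for some class. For large $C_3$ the Type I error tends to zero. Since $\kappa\ge\Lambda$, this test detects $S_3\ge A\sqrt\kappa/3$.

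**Lower bound.** Draw $j$ uniformly from $\mathcal J$ and take $\ell\equiv j$. If $K<\Lambda$, take $\kappa=\Lambda$, $g\equiv j$ and $\mathcal E=[0,1]$. Then $Ee^{a\kappa O}\le1+CL^{a-1}$. This is Spokoiny's argument [20].

If $K\ge\Lambda$, use (12). Choose powers of two $k\in[c_3\kappa,2c_3\kappa)$ and $q\in[1/\eta,2/\eta)$. Divide $[0,1]$ into $k$ equal intervals, and the middle half of each into $q$ equal slots. Select one slot uniformly and independently in each interval. Let $\mathcal E$ be the union of the selected slots and $y_1,\dots,y_k$ their centres.

Let $\nu'=\nu\tau=\min(\nu,2)$. Fix a smooth function $0\le\chi\le1$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. The function $\varphi(x)=(1-|x|^{\nu'})\chi(x)$ has finite $C^\nu$ norm, and $1-\varphi(x)\asymp\min(1,|x|^{\nu'})$. Put $g=j+G$, where

$$G(x)=\eta^{-\nu'}\Big\{\sum_{i=1}^k\varphi\big(4k(x-y_i)\big)-1\Big\}.$$

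The bumps have disjoint supports. In the original time,

$$\|G\|_{C^\nu}\le C\eta^{-\nu'}(k/\Delta)^\nu\le Cc_3^\nu L,$$

so Lemma 4.4 applies for small $c_3$.

We have $\int2^G\asymp\eta$, $|\mathcal E|\asymp\eta$, and $|G|\le C$ on $\mathcal E$. Thus $\pi\asymp1/\eta$ on $\mathcal E$, and we have a configuration. Moreover $O\le C\mathbf 1\{j=j^*\}X/k$, where $X\sim\mathrm{Bin}(k,1/q)$ counts the common slots. For $a\le1$,

$$Ee^{a\kappa O}\le1+|\mathcal J|^{-1}\exp(Ca\kappa\eta)\le1+CL^{Ca-1}.$$

Lemma 4.3 completes the proof. $\square$

### 4.3. Proof of Theorem 2.2

Now $\pi=1$, so $S(g)=P^{-1/2}\sum_lm_{\lfloor g(x_l)\rfloor,l}$.

**Upper bound for $\nu\ne1$.** For $\nu<1$, the statistic $P^{-1/2}\sum_{j,l}Z_{jl}$ has variance $O(L)$, and its mean under (11) is at least $A\sqrt L$. Rejecting above $A\sqrt L/2$ proves (ii).

To make the risk vanish for a fixed $c$, one would need a growing signal-to-noise ratio, which this statistic does not provide. **The case $\nu<1$ is therefore an exception to the sentence following Theorem 2.2:** here we assert only (i) and (ii).

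For $\nu>1$, a ball of radius $CL$ in $C^\nu$ is covered by $\exp(CL^{1/\nu})=e^{C\kappa}$ uniform balls of radius one (Kolmogorov & Tikhomirov [16]). For each centre $g_0$ form

$$P^{-1/2}\sum_{j,l}Z_{jl}\mathbf 1\{|j-g_0(x_l)|\le2\}.$$

These statistics have bounded variances, and under (11) one of them has mean at least $A\sqrt\kappa$. Reject if their maximum exceeds $A\sqrt\kappa/2$. This is the usual scan over a net, as in Arias-Castro *et al.* [4].

**Upper bound for $\nu=1$.** Polynomial statistics were used for path detection in [8]. Ours is modelled on the statistic of Berger & Lacoin [7] for directed polymers. The additional point is to handle arbitrary means along the path.

Merge the cells into $T\asymp L$ equal columns, where $T$ is a power of two and $g$ oscillates by at most one on any two adjacent columns. Let $\bar Z_{ju}$ be the standardized sum over row $j$ and column $u$. In column $u$ the curve visits at most two rows. Choose the one with the larger mean, and call this mean $a_u$. The chosen rows form a path with steps at most one, and (11) gives

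$$\sum_ua_u\ge2\bar aT,\qquad\bar a=A'/\sqrt{\log T},$$

where $A'$ is as large as we wish. Reject if $\max\bar Z_{ju}>\frac12\log T$. This has vanishing Type I error and lets us assume $a_u\le\log T$ for all $u$.

Let $q=\lceil\log_2\log T\rceil$. Divide the columns into $64^q$ strips of width $w=T/64^q$. A *box* is the product of a strip and a range of rows $[iw,(i+2)w)$, $i\in\mathbb Z$. There are $O(64^{2q})$ boxes, and within each strip the path lies in one box. For a box put

$$F=\sum\bar Z_{v_0u_0}\prod_{i=1}^q\frac{\bar Z_{v_iu_i}}{u_i-u_{i-1}},$$

summing over sequences in the box with $u_0<\dots<u_q$ and $|v_i-v_{i-1}|\le u_i-u_{i-1}$.

Under $H_0$ distinct monomials are orthogonal, so

$$EF^2\le2w^2\Big(\sum_{d\le w}\frac{2d+1}{d^2}\Big)^q\le2w^2(3\log T)^q.$$

Reject if $|F|>\lambda=w\,128^q(3\log T)^{q/2}$ for some box. By Chebyshev's inequality the Type I error is $O(4^{-q})$.

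Call a strip good if its means $a_u$ sum to at least $\bar aw$. There are at least $64^q\bar a/\log T\ge16^q$ good strips. In a good strip, form consecutive groups of columns $(y_{k-1},y_k]$, $1\le k\le\rho$, each with total mean between $\log T$ and $2\log T$. The greedy construction gives $\rho\log T\ge\bar aw/3$.

Fix integers $d_1,\dots,d_q\in[1,\sqrt T]$. For $1\le k_0\le\lceil\rho/2\rceil$ put $k_i=k_0+d_1+\dots+d_i$, which is at most $\rho$. Columns in groups $k_{i-1}$ and $k_i$ are at distance at most $y_{k_i}-y_{k_{i-1}-1}$. This is a sum of $d_i+1$ consecutive group lengths, so its average over $k_0$ is at most $4d_iw/\rho$.

All terms of $EF$ are nonnegative. Keep those on the path, apply Jensen's inequality to the convex function $(x_1\cdots x_q)^{-1}$ when averaging over $k_0$, and sum over the $d_i$. For the box containing the path, this gives

$$EF\ge(\log T)^{q+1}\,\frac\rho2\Big(\frac\rho{4w}\sum_{d\le\sqrt T}\frac1d\Big)^q\ge\frac{\bar aw}6\Big(\frac{\bar a\log T}{24}\Big)^q.$$

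Since $\bar a\ge2^{-q}$, the right side exceeds $2\lambda$ for large $A'$.

A polynomial of degree $q+1$ in Gaussian variables satisfies $EF^4\le9^{q+1}(EF^2)^2$ (Janson [15], Chapter 5). The Paley–Zygmund inequality then gives $P(|F|>\lambda)\ge9^{-q}/16$. Different strips are independent, so the Type II error is at most $\exp\{-(16/9)^q/16\}\to0$.

**Lower bound for $\nu\ne1$.** We adapt the unpredictable paths of [6, 12], which were applied to detection in [5]. Put $\nu_0=(1+\nu)/2$ and, for $i\ge0$,

$$h_i=L2^{-i\nu_0}\quad(\nu<1),\qquad h_i=(\kappa2^{-i})^{\nu_0}\mathbf 1\{2^i\le\kappa\}\quad(\nu>1).$$

In both cases $\sum h_i2^{i\nu}\le CL$. Draw $j$ uniformly from $\mathcal J$ and independent $U_{ik}$ uniformly from $[-1,1]$. With $\chi$ as above, put

$$g(x)=j+c_4\sum_{i,k}h_iU_{ik}\,\chi(2^ix-k).$$

Lemma 4.4 applies for small $c_4$. Take $\mathcal E=[0,1]$ and $\ell=\lfloor g(x_l)\rfloor$ on cell $l$. Then $O\le|\{x:|g(x)-g^*(x)|\le3\}|$.

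Fix $y_1<\dots<y_q$. Because $j$ is uniform, the event $|g(y_1)-g^*(y_1)|\le3$ has probability at most $C/L$. For $d=y_q-y_{q-1}$ choose $i$ with $d/4<2^{-i}\le d/2$. Some bump of scale $i$ equals one at $y_q$ and vanishes at all the earlier points. Conditionally on everything except its coefficient, the event at $y_q$ has probability at most $\varpi(d)=\min(1,C/h_i)$.

Since $\nu_0<1$ in the first case and $\nu_0>1$ in the second, $\int_0^1\varpi\le C/\kappa$ in both. Induction and integration over the points give

$$EO^q/q!\le(C/L)(C/\kappa)^{q-1}.$$

As $\kappa\le L$, we obtain $Ee^{a\kappa O}\le1+\sum_{q\ge1}(Ca)^q$, and Lemma 4.3 applies.

**Lower bound for $\nu=1$.** Let $T=2^J\asymp L$.

*Step 1: the prior.* For a dyadic interval $Q\subseteq[0,1]$ let $\Gamma_Q(x)=\operatorname{dist}(x,\mathbb R\setminus Q)$. With independent standard Gaussian $\xi_Q$, put

$$X=J^{-1/2}\sum_{|Q|>1/T}\xi_Q\Gamma_Q.$$

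For almost every $x$ we have $X'(x)\sim N(0,1)$. Hence the event $\|X'\|_1\le2$ has probability at least $1/2$. Condition on it; in particular $|X|\le2$.

We make $X$ Lipschitz by maximal function truncation, as in Acerbi & Fusco [2]. Call $x$ regular if the average of $|X'|$ over every interval containing $x$ is at most 40. By the Hardy–Littlewood inequality, the other points have measure at most $2\|X'\|_1/40\le1/10$. If $x$ is regular, then $|X(x)-X(x')|\le40|x-x'|$ for all $x'$. Extend $X$ from the regular points to a 40-Lipschitz function $\tilde X$ with $|\tilde X|\le2$.

Take $g=j+c_5L\tilde X$, with $j$ uniform on $\mathcal J$ and $c_5$ small enough for Lemma 4.4. Let $\ell=\lfloor g(x_l)\rfloor$ on cell $l$. Define

$$\mathcal D=\{x:\ \operatorname{dist}(x,2^{-i}\mathbb Z)\ge2^{-i}J^{-2}\text{ for }0\le i\le J\}.$$

Let $\mathcal E$ be the union of the cells that lie in $\mathcal D$ and contain a regular point. Then $|\mathcal E|\ge9/10-o(1)$, and $L|X-\tilde X|\le1$ on $\mathcal E$. Consequently

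$$O\le|\{x\in\mathcal D:|V(x)|\le C/T\}|,\qquad V=V_0+\frac{X-X^*}{\sqrt2},\qquad V_0=\frac{j-j^*}{\sqrt2c_5L}.$$

Put $O_Q=T|\{x\in Q\cap\mathcal D:|V(x)|\le C/T\}|$, so that $\kappa O\le CO_{[0,1]}/J$. Removing the conditioning costs at most a factor 4 in $E(e^{\lambda O_{[0,1]}}-1)$. We may therefore assume that $V-V_0$ is the unconditioned Gaussian series defining $X$. Since $j$ is uniform, $EO_{[0,1]}\le C$.

*Step 2: a conditional second moment.* Let $E_Q$ denote expectation given $V_0$ and the coefficients of all intervals longer than $Q$. We claim that, for $|Q|\ge1/T$,

$$E_QO_Q^2\le CJ\,E_QO_Q.\tag{15}$$

For $x,x'\in Q$, the conditional variance of $V(x')$, given $V(x)$ as well, is

$$v^2(x,x')=\frac1J\min_y\sum_{Q'\subseteq Q,\ |Q'|>1/T}\big\{\Gamma_{Q'}(x')-\Gamma_{Q'}(x)-y\Gamma_{Q'}(x)\big\}^2.$$

A Gaussian density with variance $v^2$ is at most $1/v$. So it suffices to show, for each $x\in Q\cap\mathcal D$, that

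$$\int_{Q\cap\mathcal D}\min\{T,1/v(x,x')\}\,dx'\le CJ.$$

Points with $d=|x-x'|\le2/T$ contribute at most 4. For any other point, let $Q=Q_0\supset\dots\supset Q_k$ be all the dyadic subintervals of $Q$ containing both $x$ and $x'$.

Suppose first that $k\le20\log_2J$. Let $Q'$ be the half of $Q_k$ containing $x'$. Then $\Gamma_{Q'}(x)=0$, so $v\ge J^{-1/2}\Gamma_{Q'}(x')$. On $Q'\cap\mathcal D$ we have $\Gamma_{Q'}\ge|Q'|J^{-2}$. Each value of $k$ thus contributes $O(\sqrt J\log J)$, and together these values contribute $O(\sqrt J\log^2J)$.

Now let $k>20\log_2J$. For $i<k$ the two points lie in the same half of $Q_i$, so $|\Gamma_{Q_i}(x')-\Gamma_{Q_i}(x)|=d$. There are two cases for $y$.

- If $|y||Q|\ge2J^3d$, the term for $Q_0$ is at least $J^2d^2\ge kd^2$, because $\Gamma_{Q_0}(x)\ge|Q|J^{-2}$.
- Otherwise $|y|\Gamma_{Q_i}(x)\le2J^3d\,2^{-i}\le d/2$ for $k/2\le i<k$, and each of these terms is at least $d^2/4$.

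In both cases $v^2\ge kd^2/(CJ)$. The midpoint of $Q_k$ separates two points of $\mathcal D$, so $|Q_k|J^{-2}\le d\le|Q_k|$. Hence $k\le\log_2(|Q|/d)\le2k$, and these points contribute at most

$$C\sqrt J\int_{2/T}^{|Q|/2}\frac{du}{u\sqrt{\log_2(|Q|/u)}}\le CJ.$$

This proves (15).

*Step 3: the exponential moment.* Let $\lambda\le c_6/J$ with $c_6$ small. We show by induction on $|Q|$ that

$$E_Qe^{\lambda O_Q}-1\le\lambda E_QO_Q+2\lambda^2E_QO_Q^2\le2\lambda E_QO_Q.\tag{16}$$

The second inequality follows from (15). The first holds for $|Q|=1/T$, because then $O_Q\le1$.

Let a longer interval $Q$ have halves $Q'$ and $Q''$. Given the coefficients of all intervals longer than these halves, $O_{Q'}$ and $O_{Q''}$ are independent. Denote their conditional means by $\alpha',\alpha''$, their conditional second moments by $\beta',\beta''$, and their left sides in (16) by $u',u''$. By the induction hypothesis,

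$$(1+u')(1+u'')-1\le\lambda(\alpha'+\alpha'')+2\lambda^2(\beta'+\beta''+2\alpha'\alpha'').$$

Applying $E_Q$ gives (16) for $Q$.

Taking $Q=[0,1]$ and averaging over $V_0$, we obtain $Ee^{\lambda O_{[0,1]}}\le1+C/J$. Hence $Ee^{a\kappa O}\to1$ for all small $a$, and Lemma 4.3 completes the proof. $\square$
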